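# Control Allocation without Fault Information: Tracking within a Constant Factor of the Clairvoyant Error under Recoverable Faults of Saturating Actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear plant with known dynamics, measured state, and saturating actuators whose directions and signs are known. Each actuator may weaken, jam, acquire a bias or drop out, in an unknown and arbitrarily time-varying way. An unknown bounded disturbance may act in any direction. Faults and disturbance are assumed to be *recoverable*: a clairvoyant controller, which knows them in advance, can cancel small deviations of the non-decaying modes in uniformly bounded time.

For plants with no exponentially unstable mode, we construct one deterministic allocator that depends only on the plant. From every initial state, its ultimate tracking error is at most a constant times the least ultimate error that a clairvoyant controller can achieve with the same faulty actuators. The constant depends on the plant and on the recoverability bounds, which the allocator need not know. The spectral condition and recoverability are both necessary for uniform global ultimate boundedness, even with clairvoyance.

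The same guarantee holds for plants with a single non-decaying mode if the recoverability bounds are known. For every other state matrix, there are actuator directions for which no deterministic causal controller has such a guarantee, even with perfect fault diagnosis.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $x=(\xi,\zeta)$ | Tracking error, split into non-decaying and stable modes |
| $b_i,\ \phi_i$ | Known direction and unknown characteristic of actuator $i$ |
| $y$ | Total effect of the actuators and the disturbance |
| $Z(t),\ h_t$ | Attainable set of $y$, and its support function |
| $\mathcal F(T,\mu,L)$ | Class of recoverable scenarios |
| $J(x_0)$ | Least ultimate error of a clairvoyant controller |
| $q,\ K$ | Reference model error and allocation gain |
| $\Delta$ | Boundary layer width, which may be zero |

## 1 Introduction

A control allocator turns a requested force or moment into commands for a redundant set of bounded actuators [8, 12]. The requests that can be met form the attainable set. Faults change this set, usually without the knowledge of the controller.

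Many fault-tolerant allocators therefore use estimates of actuator effectiveness [1, 3]. Tohidi, Yildiz and Kolmanovsky [20] avoid estimation by adapting a linear allocation map from the error of a reference model, and they prove closed loop stability under saturation. Rate limits are added in [19]. The analysis in [20] confines the virtual control to a set fixed in advance. It also requires constant effectiveness above a threshold, and sufficiently small initial states, references and disturbances. Its error bounds are not compared with what the damaged actuators could achieve. This leaves a basic question open: how much tracking performance is lost by not knowing the faults?

Several lines of work bear on this question.

With healthy actuators, bounded feedback globally stabilizes every stabilizable linear plant that has no exponentially unstable mode [18]. Particular classes of sustained disturbances can also be tolerated [5, 21].

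Inputs multiplied by an unknown, persistently exciting scalar gain are studied in [4, 6]. Chitour and Sigalotti [6] stabilize such systems under the same spectral condition. Their feedback is unbounded, it depends on the excitation constants, and no disturbance is present. Several time-varying gains are treated in [17], with a control law that uses those gains. Recently, Dong, Guo and Berger [7] gave sufficient conditions for keeping prescribed error bounds under limited and degraded actuation.

Comparison with a clairvoyant controller is the subject of competitive control [11, 16], developed there for known, unconstrained actuators and quadratic costs.

This paper answers the question, up to a constant factor, for linear plants with measured state and known actuator directions and signs. Faults and disturbances may be arbitrary measurable functions of time, provided that they are recoverable in the sense of Definition 1. In particular, all actuators may be out at once, and exact tracking may be impossible. The results are as follows.

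1. If the plant has no exponentially unstable mode, a single allocator achieves the clairvoyant ultimate error up to a constant factor, from every initial state (Theorem 1). It uses no fault estimate, no probing signal and no bound on the uncertainty. It has no more control authority than the clairvoyant controller. Its hypotheses hold whenever a clairvoyant controller can achieve uniform global ultimate boundedness (Corollary 1).
2. If the plant has one unstable mode and all others are stable, the same allocation law with a fixed gain has the same ultimate error guarantee (Theorem 2). This gain depends on the recoverability bounds. The linear aircraft model of [20], without its actuator lags, is of this type.
3. For every other state matrix, and suitable actuator directions, no deterministic causal controller has a finite factor (Theorem 3).

The design borrows the reference model error from [10, 20], extremal aiming from differential games [13], scheduled low gain from [14, 22], and gain switching on a failed test from [9]. Two arguments make these tools work under unknown faults. The first is a storage function that compares the closed loop with an arbitrary trajectory of the faulty plant. The second shows that recoverability forces an inequality between two signals available to the controller.

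Section 2 contains preliminary lemmas. Section 3 gives the plant and the allocator. Section 4 selects the gain and proves the global result. Section 5 treats exponentially unstable plants. Section 6 gives examples and lower bounds, and Section 7 is a summary.

## 2 Background

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\operatorname{sat}(s)=\max\{-1,\min\{1,s\}\}$.

Let all eigenvalues of $A_0\in\mathbb R^{r\times r}$ lie on the imaginary axis. For $\sigma\in(0,1]$, define

$$
P_\sigma=\Big(\sigma\int_0^\infty e^{-\sigma^4t}e^{-A_0t}e^{-A_0^Tt}\,dt\Big)^{-1},\qquad U_\sigma(\xi)=\sigma^3\xi^TP_\sigma\xi. \tag{1}
$$

This is a rescaling of the parametric Lyapunov design of [22].

**Lemma 1.** The matrix $\sigma^3P_\sigma$ is positive definite, is continuous and increasing in $\sigma$, and tends to zero as $\sigma\to0$. Moreover,

$$
P_\sigma A_0+A_0^TP_\sigma=\sigma P_\sigma^2-\sigma^4P_\sigma,\qquad |P_\sigma|\le r\sigma^3,\qquad |P_\sigma\xi|^2\le rU_\sigma(\xi). \tag{2}
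$$

**Proof.** The integral in (1) converges, and it is positive definite, continuous and decreasing in $\sigma$. The matrix $W=P_\sigma^{-1}$ satisfies $A_0W+WA_0^T+\sigma^4W=\sigma I$. Multiplying by $P_\sigma$ on both sides gives the identity in (2). Multiplying on one side and taking traces gives $\operatorname{tr}P_\sigma=r\sigma^3$, since $\operatorname{tr}A_0=0$. The remaining claims follow. ∎

The next lemma concerns pushes along finitely many directions, each of which has the correct sign outside a slab. It is a continuous-time, dissipative relative of the boundedness theorems for the perceptron [2] and for products of projections [15].

**Lemma 2.** Let $a_1,\dots,a_m$ be vectors in a finite-dimensional space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and let $\mathcal A$ be a linear map on that space. There is a constant $C$ with the following property. Suppose that $\delta\ge0$, that $z$ is locally absolutely continuous, and that almost everywhere

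$$
\dot z=\mathcal Az+\sum_i\alpha_i(t)a_i,\qquad \alpha_i\langle a_i,z\rangle\le0\ \text{ whenever }\ |\langle a_i,z\rangle|>\delta. \tag{3}
$$

Then there is a locally absolutely continuous function $S$ such that

$$
\|z\|^2\le S\le\|z\|^2+C\delta^2,\qquad \dot S\le2\langle z,\mathcal Az\rangle+C\delta\|z\|\quad\text{a.e.}
$$

**Proof.** For $\delta=0$, take $S=\|z\|^2$. Now let $\delta>0$.

Let $F$ range over the spans of subsets of $\{a_i\}$, including $\{0\}$, and let $\pi_F$ be the orthogonal projection onto $F$. Choose $0=\rho_0<\rho_1<\cdots$ successively so that

$$
\|a_i-\pi_Fa_i\|\sqrt{\rho_{j+1}^2-\rho_j^2}>1+\|a_i\|\rho_j
$$

for the finitely many pairs with $\dim F=j$ and $a_i\notin F$. Define

$$
S=\max_F\big\{\|z-\pi_Fz\|^2+\rho_{\dim F}^2\,\delta^2\big\}.
$$

The two-sided bound on $S$ is immediate.

Let $F$, of dimension $j$, attain the maximum. Comparison with $\{0\}$ gives $\|\pi_Fz\|\le\rho_j\delta$. For $a_i\notin F$, comparison with $F+\mathbb Ra_i$ gives

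$$
|\langle a_i,z-\pi_Fz\rangle|\ge\|a_i-\pi_Fa_i\|\sqrt{\rho_{j+1}^2-\rho_j^2}\;\delta>\delta+|\langle a_i,\pi_Fz\rangle|.
$$

Thus $\langle a_i,z\rangle$ exceeds $\delta$ in modulus and has the sign of $\langle a_i,z-\pi_Fz\rangle$. By (3), $\alpha_i\langle a_i,z-\pi_Fz\rangle\le0$. For $a_i\in F$, this product is zero.

Almost everywhere, the derivative of $S$ equals that of any term attaining the maximum. Hence

$$
\dot S=2\langle z-\pi_Fz,\dot z\rangle\le2\langle z-\pi_Fz,\mathcal Az\rangle\le2\langle z,\mathcal Az\rangle+C\delta\|z\|.\qquad∎
$$

## 3 Model reference control allocation

### 3.1 Plant and faults

The plant is

$$
\dot x=Ax+y,\qquad y=\sum_{i=1}^m b_i\phi_i(t,u_i)+d(t),\qquad u_i\in[-1,1]. \tag{4}
$$

The state $x\in\mathbb R^n$ is measured, and $A$ and $B=[b_1\ \cdots\ b_m]$ are known. The functions $\phi_i$ and $d$ are unknown and measurable in $t$. Each $\phi_i$ is continuous and nondecreasing in $u_i$. We call $(\phi,d)$ a *scenario*. A *trajectory* is a solution of (4) for some measurable input.

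The model of [20] corresponds to $\phi_i=\lambda_iu_i$ with constants $\lambda_i\ge0$. Model (4) also covers intermittent outages, jamming, biases, dead zones and changing limits. It includes tracking: the error relative to a bounded Lipschitz reference $x_{\rm ref}$ satisfies (4), with $Ax_{\rm ref}-\dot x_{\rm ref}$ added to $d$.

Let $Z(t)$ be the compact convex set of values of $y$ attainable at time $t$, and put $h_t(p)=\max_{y\in Z(t)}p^Ty$. After a change of coordinates and of the time unit, we may assume

$$
x=(\xi,\zeta),\qquad A=\operatorname{diag}(A_0,A_s),\qquad A_s+A_s^T\le-2I,
$$

where $A_0\in\mathbb R^{r\times r}$ carries the eigenvalues with nonnegative real part. Write $\xi=Ex$. Rescaling $\phi_i$, we also assume $|b_i|=1$.

**Definition 1.** For $T,\mu,L>0$, a scenario belongs to $\mathcal F(T,\mu,L)$ if

$$
|y|\le L\qquad\text{for all }t\ge0,\ y\in Z(t), \tag{5}
$$

$$
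\int_s^{s+T}h_t\big(E^Te^{-A_0^T(t-s)}\psi\big)\,dt\ge\mu|\psi|\qquad\text{for all }s\ge0,\ \psi\in\mathbb R^r. \tag{6}
$$

It is *recoverable* if it belongs to some such class.

The left side of (6) is the support function of a compact convex reachable set. So (6) says precisely that each $\xi(s)$ with $|\xi(s)|\le\mu$ can be steered to $\xi(s+T)=0$ by an input chosen with full knowledge of the scenario. It does not require $0\in Z(t)$.

For example, let $\phi_i=\lambda_iu_i$ with a constant $\Lambda=\operatorname{diag}(\lambda_i)$ for which $(A,B\Lambda)$ is stabilizable. Then the scenario is recoverable whenever $d=B\Lambda w$ with $\sup_{i,t}|w_i(t)|<1$.

**Definition 2.** For a given scenario, let

$$
J(x_0)=\inf\Big\{\limsup_{t\to\infty}|x^*(t)|:\ x^*\text{ is a trajectory with }x^*(0)=x_0\Big\}\in[0,\infty].
$$

A (deterministic) *causal controller* assigns a trajectory to each initial state and scenario, in such a way that scenarios which agree on $[0,t)$ receive trajectories which agree on $[0,t]$. It is *competitive* on a class, with factor $C>0$, if $\limsup|x|\le CJ(x(0))$ for every initial state and every scenario in the class.

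This definition allows perfect knowledge of present and past faults. Our lower bounds apply to all such controllers, whereas our designs use only $x$.

The following lemma shows that the hypotheses of Section 4 are necessary for uniform global ultimate boundedness.

**Lemma 3.** Assume (5) and the following property.

> (G) There is $R$ such that, for every $\rho$, there is $T_\rho>0$ for which every $x(s)$ with $|x(s)|\le\rho$, at every $s\ge0$, can be steered to $|x(s+T_\rho)|\le R$.

Then $A$ has no eigenvalue with positive real part, and the scenario is recoverable.

**Proof.** By (5), the modulus of an exponentially unstable modal coordinate increases under every input once it is large. This contradicts (G), which proves the first claim.

For $r=0$, (6) is vacuous. Otherwise put $\rho=(2^r+1)R+1$ and $\Psi=e^{-A_0^TT_\rho}$. Steer from $x(s)=-\rho E^T\psi/|\psi|$ as in (G). Variation of constants gives

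$$
\int_s^{s+T_\rho}h_t\big(E^Te^{-A_0^T(t-s)}\psi\big)\,dt\ge\rho|\psi|-R|\Psi\psi|.
$$

Apply this on $r$ consecutive intervals, with the vectors $\psi,\Psi\psi,\dots,\Psi^{r-1}\psi$. Put $\Sigma=\sum_{j=0}^{r-1}|\Psi^j\psi|$. The eigenvalues of $\Psi$ have modulus one, so the Cayley–Hamilton theorem gives $|\Psi^r\psi|\le2^r\Sigma$. The sum of the $r$ integrals is therefore at least $(\rho-R-2^rR)\Sigma\ge|\psi|$. This is (6) with $T=rT_\rho$ and $\mu=1$. ∎

### 3.2 Allocation law

Let $D=\operatorname{diag}(-I_r,A_s)$, and introduce the closed loop reference model

$$
\dot\eta=Ax-D(x-\eta),\qquad \eta(0)=x(0). \tag{7}
$$

Its error $q=x-\eta$ is a filtered copy of the delivered effect $y$. Since $q(0)=0$ and $D+D^T\le-2I$, we have, under (5),

$$
\dot q=Dq+y,\qquad |q|\le L,\qquad |x(t)|\le|\xi(t)|+|q(t)|+e^{-t}|x(0)|. \tag{8}
$$

The last bound holds because $\zeta$ and the stable block of $q$ satisfy the same differential equation.

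Given a symmetric positive definite gain $K$ and a width $\Delta\in[0,1]$, the allocation law is

$$
p=-E^TK\xi-q,\qquad u_i=\operatorname{sat}(b_i^Tp/\Delta). \tag{9}
$$

For $\Delta=0$, this means that $u_i=\operatorname{sign}(b_i^Tp)$ if $b_i^Tp\ne0$, and $u_i\in[-1,1]$ otherwise.

The command $u_i=\operatorname{sign}(b_i^Tp)$ maximizes $p^Ty$ whatever the fault may be. Since $\phi_i(t,1)-\phi_i(t,-1)\le2L$, the law (9) gives

$$
p^Ty\ge h_t(p)-2mL\Delta. \tag{10}
$$

Put $z=(\xi,q)$ and $V=V(z)=\xi^TK\xi+|q|^2$. The gain $K$ will be piecewise constant.

For fixed $K$, the closed loop is a differential inclusion with compact convex values and linear growth, measurable in time and upper semicontinuous in the state. Solutions therefore exist for all time. Two solutions satisfy $(p-p')^T(y-y')\ge0$ by monotonicity, so the derivative of $V(z-z')$ is at most a multiple of $V(z-z')$. The state trajectory is thus unique.

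**Lemma 4.** Let $K$ be constant on an interval starting at $s$. Let $x^*$ be any trajectory of the same scenario, and suppose that $\Delta+|x^*|\le\varepsilon$ on that interval. Put $\ell=\varepsilon(\sqrt V+\varepsilon)$. Then there is a locally absolutely continuous $S$ on the interval with

$$
|S-V|\le C_K\ell,\qquad \dot S\le\xi^T(KA_0+A_0^TK)\xi-2|q|^2+C_K\ell, \tag{11}
$$

where $C_K$ depends only on $A$, $B$ and $K$.

**Proof.** Let $u^*$ and $y^*$ correspond to $x^*$. Solve

$$
\dot\eta^*=D\eta^*+(A-D)x^*,\qquad \eta^*(s)=0,
$$

and put $q^*=x^*-\eta^*$. Then $\dot q^*=Dq^*+y^*$ and $|q^*|\le(1+|A-D|)\varepsilon$.

Use the inner product whose squared norm is $V$. Put $z^*=(Ex^*,q^*)$, $\tilde z=z-z^*$, $\mathcal A=\operatorname{diag}(A_0,D)$ and $a_i=(Eb_i,b_i)$. The disturbance cancels in the difference:

$$
\dot{\tilde z}=\mathcal A\tilde z+\sum_i\alpha_ia_i,\qquad \alpha_i=\phi_i(t,u_i)-\phi_i(t,u_i^*).
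$$

Also, $\langle a_i,z\rangle=-b_i^Tp$.

Let $\delta$ be a constant multiple of $\varepsilon$ such that $\delta\ge\Delta+|\langle a_i,z^*\rangle|$ for all $i$. If $\langle a_i,\tilde z\rangle>\delta$, then $b_i^Tp<-\Delta$, so $u_i=-1$ and $\alpha_i\le0$. The opposite sign is symmetric. Hence Lemma 2 applies to $\tilde z$.

Replacing $\tilde z$ by $z$ in its conclusions costs at most a multiple of $\ell$. Finally, $2\langle z,\mathcal Az\rangle\le\xi^T(KA_0+A_0^TK)\xi-2|q|^2$. ∎

## 4 Determination of the allocation gain

In this section, $A$ has no eigenvalue with positive real part. The gain is constant on stages $[t_k,t_{k+1})$, and a single scalar $\gamma_k$ is adapted. Start with $t_0=0$ and $\gamma_0=1$, and repeat the following steps.

**Step 1.** Let $\sigma=\sigma_k$ be the largest number in $(0,\gamma_k]$ with $U_\sigma(\xi(t_k))\le1$. It exists by Lemma 1. Put $t_{k+1}=t_k+\sigma^{-4}$. Call the stage *outer* if $\sigma<\gamma_k$, and *inner* if $\sigma=\gamma_k$.

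**Step 2.** Apply (9), with $K=\sigma^{-2}P_\sigma$ on an outer stage and $K=P_\sigma$ on an inner stage. The reference model (7) is never reset.

**Step 3.** An outer stage *passes* if

$$
U_\sigma(\xi(t_{k+1}))\le\tfrac12. \tag{12}
$$

An inner stage passes if $2\sigma^3|q(t_k)|^2\le1$ and

$$
3\sigma\int_{t_k}^{t_{k+1}}\min\{|P_\sigma\xi|^2,\,2re^r\}\,dt\le\int_{t_k}^{t_{k+1}}\big(|q|^2+\Delta^2\big)\,dt. \tag{13}
$$

Put $\gamma_{k+1}=\gamma_k$ if the stage passes, and $\gamma_{k+1}=\gamma_k/2$ if it fails.

These steps use only $A$, $B$, $\Delta$ and the measured state.

For the analysis, fix a scenario in $\mathcal F(T,\mu,L)$. The letters $C$ and $c$ denote positive constants that depend only on $A,B,T,\mu,L$ and may change from line to line. By (5), $h_t$ is $L$-Lipschitz.

### 4.1 Termination of the adaptation

**Lemma 5.** There is $\sigma_*\in(0,1]$, depending only on $A,B,T,\mu,L$, such that every stage with $\sigma_k\le\sigma_*$ passes.

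**Proof.** Write $P=P_\sigma$ and $v=-P\xi$. By (2),

$$
\dot v=-A_0^Tv+(\sigma P-\sigma^4I)v-PEy. \tag{14}
$$

For small $\sigma$, this is close to the adjoint equation whose solutions appear in (6).

*Outer stages.* Put $U=U_\sigma(\xi)$. Then $U(t_k)\le1$ and

$$
\dot U=-\sigma^4U+\sigma^3f,\qquad f=\sigma|v|^2-2v^TEy.
$$

Work on the largest initial part of the stage on which $U\le2$. There $|v|\le C$, $|f|\le C$ and $|\dot v+A_0^Tv|\le C\sigma^3$. Since $\sigma^2p=E^Tv-\sigma^2q$, (8) and (10) give

$$
v^TEy\ge h_t(E^Tv)-C\sigma^2.
$$

On a window $[s,s+T]$ in this part, $v(t)$ is within $C\sigma^3$ of $e^{-A_0^T(t-s)}v(s)$. By (6), for small $\sigma$,

$$
\int_s^{s+T}f\,dt\le(C\sigma-2\mu)|v(s)|+C\sigma^2\le C\sigma^2.
$$

The weight $e^{\sigma^4(t-t_k)}$ lies in $[1,e]$ and varies by at most $C\sigma^4$ on a window. So the weighted integral of $f$ over a window is also at most $C\sigma^2$.

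The interval $[t_k,t]$ consists of at most $\sigma^{-4}/T$ windows and one remainder shorter than $T$. Hence

$$
e^{\sigma^4(t-t_k)}U(t)\le1+\sigma^3(C\sigma^{-2}+C)\le1+C\sigma.
$$

For small $\sigma$, the right side is at most $e/2<2$. The estimate then extends to the whole stage and gives (12).

*Inner stages.* Put $w=v+PEq$ and $G=I+E^TPE$, so that $p=E^Tw-Gq$. The terms in $y$ cancel between (8) and (14), leaving

$$
|\dot w+A_0^Tw|\le C\sigma^4|w|+C|q|.
$$

For a window $[s,s+T]$ in the stage, define $Q=Q(s)\ge0$ by

$$
Q^2=|q(s)|^2+|q(s+T)|^2+\int_s^{s+T}|q|^2dt.
$$

By (8), $Q\le C$. By Gronwall's inequality, $w(t)$ is within $C\sigma^4|w(s)|+CQ$ of $e^{-A_0^T(t-s)}w(s)$ on the window. For small $\sigma$, (6) and (10) therefore give

$$
\int_s^{s+T}p^Ty\,dt\ge\frac\mu2|w(s)|-C(Q+\Delta).
$$

On the other hand, $y=\dot q-Dq$, and integration by parts gives

$$
\begin{aligned}
\int_s^{s+T}p^Ty\,dt&=\Big[w^TEq-\tfrac12q^TGq\Big]_s^{s+T}-\int_s^{s+T}\big(\dot w^TEq+p^TDq\big)\,dt\\
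&\le CQ\big(|w(s)|+Q\big).
\end{aligned}
$$

Combining the two bounds, we obtain

$$
|w(s)|\le C_1Q|w(s)|+C(Q+\Delta)
$$

for a constant $C_1$.

Let $g=\min\{|v|^2,2re^r\}$. If $Q\le1/(2C_1)$, then $|w(s)|\le C(Q+\Delta)$, and the same bound follows for $|v(s)|$ and $|v(s+T)|$. If $Q>1/(2C_1)$, then $g\le2re^r\le CQ^2$. In both cases,

$$
g(s)+g(s+T)\le C\big(Q(s)^2+\Delta^2\big). \tag{15}
$$

Take $\sigma$ small enough that $\sigma^{-4}\ge2T$, and integrate (15) over $s\in[t_k,t_{k+1}-T]$. This gives

$$
\int_{t_k}^{t_{k+1}}g\,dt\le C\int_{t_k}^{t_{k+1}}\big(|q|^2+\Delta^2\big)\,dt.
$$

The stage passes once $3C\sigma\le1$ and $2\sigma^3L^2\le1$. ∎

A failure thus requires $\gamma_k\ge\sigma_k>\sigma_*$. It follows that $\gamma_k>\sigma_*/2$ for all $k$, and that at most $C$ stages fail. Inner stages have bounded length and use a finite set of gains. On them, $C_K\le C$ and $c|z|^2\le V\le C|z|^2$.

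### 4.2 Closed loop performance

**Lemma 6.** Suppose that $\Delta+|x^*|\le\varepsilon$ on an inner stage, for some trajectory $x^*$. Put $V_k=V(z(t_k))$.

(a) Throughout the stage, $V\le C(V_k+\varepsilon^2)$.

(b) There is a constant $\varepsilon_0>0$ such that, if the stage passes and $\varepsilon\le\varepsilon_0$, then
$$V(z(t_{k+1}))\le\tfrac12V_k+C\varepsilon^2,$$
and the next stage is inner with the same gain.

**Proof.** With $v=-P_\sigma\xi$, (2) and (11) give

$$
\dot S\le\sigma|v|^2-|q|^2-\sigma^4V+C\ell,\qquad |v|^2\le r\sigma^3V. \tag{16}
$$

Also, $V\le2S+C\varepsilon^2$ and $S\le2V+C\varepsilon^2$. Gronwall's inequality proves (a).

By (a), $\ell\le C\ell_k$ on the stage, where $\ell_k=\varepsilon(\sqrt{V_k}+\varepsilon)$. Then (16) gives $\dot S\le r\sigma^4S+C\ell_k$, and so

$$
V\le e^rV_k+C\ell_k.
$$

If the stage passes, then $\sigma^3V_k\le3/2$. For small $\varepsilon_0$, it follows that $|v|^2\le r\sigma^3V\le2re^r$. The minimum in (13) therefore equals $|v|^2$.

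Using (16) again,

$$
\frac d{dt}\big(e^{\sigma^4(t-t_k)}S\big)\le3\sigma|v|^2-|q|^2+C\ell_k.
$$

Integrating and applying (13), with $\Delta^2\le\ell_k$, yields $eS(t_{k+1})\le S(t_k)+C\ell_k$. Hence

$$
V(z(t_{k+1}))\le V_k/e+C\ell_k\le\tfrac12V_k+C\varepsilon^2.
$$

Finally, $U_\sigma(\xi(t_{k+1}))\le\frac34+C\varepsilon^2\le1$ for small $\varepsilon_0$. Since $\gamma_{k+1}=\sigma$, the next stage is inner with the same gain. ∎

**Theorem 1.** Let $A$ have no eigenvalue with positive real part. Apply (7) and (9) with any $\Delta\in[0,1]$, and select the gain by Steps 1–3. For all $T,\mu,L>0$, there are constants $C,c>0$ and a nondecreasing function $M$, depending only on $A,B,T,\mu,L$, with the following property. For every scenario in $\mathcal F(T,\mu,L)$, every initial state, and every trajectory $x^*$ of that scenario,

$$
|x(t)|\le M(|x(0)|)\,|x(0)|\,e^{-ct}+C\min\Big\{1,\ \Delta+\sup_{s\ge0}|x^*(s)|\Big\}, \tag{17}
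$$

$$
\limsup_{t\to\infty}|x(t)|\le C\Big(\Delta+\limsup_{t\to\infty}|x^*(t)|\Big). \tag{18}
$$

In particular, for $\Delta=0$, this one controller is competitive on every class $\mathcal F(T,\mu,L)$.

**Proof.** *Boundedness.* A stage with $\sigma_k>\sigma_*/2$ starts in a fixed ellipsoid and has bounded length. So $|\xi|\le C$ on it, and $\sigma_{k+1}\ge\underline\sigma$ for a constant $\underline\sigma\in(0,\sigma_*/2]$. Every other stage is outer and passes.

By Lemma 1 and compactness, for each $\tau\in(0,1]$ there is $\vartheta(\tau)>0$ such that $U_{\sigma'}\le2U_\sigma$ whenever $\tau\le\sigma\le\sigma'\le\min\{1,\sigma+\vartheta(\tau)\}$. A passed outer stage with $\sigma_k\ge\tau$ therefore gives

$$
\sigma_{k+1}\ge\min\{\gamma_k,\ \sigma_k+\vartheta(\tau)\}. \tag{19}
$$

Consequently, there is a first index $k_0$ with $\sigma_{k_0}\ge\underline\sigma$, and $\sigma_k\ge\underline\sigma$ for all $k\ge k_0$. The quantities $t_{k_0}$ and $\sup_{t\le t_{k_0}}|z(t)|$ are bounded on bounded sets of initial states, uniformly in the scenario. Also, $k_0=0$ when $|x(0)|\le c$. From $t_{k_0}$ on, the stage lengths lie in $[1,C]$ and $|z|\le C$.

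*Comparison.* Fix $j\ge k_0$, and put $\varepsilon=\Delta+\sup_{t\ge t_j}|x^*(t)|$. We claim that

$$
|z(t)|\le Ce^{-c(t-t_j)}|z(t_j)|+C\min\{1,\varepsilon\},\qquad t\ge t_j. \tag{20}
$$

We may assume $\varepsilon_0\le1$. If $\varepsilon>\varepsilon_0$, the claim follows from $|z|\le C$.

Suppose that $\varepsilon\le\varepsilon_0$. Call a stage $k\ge j$ *regular* if it is inner and passes. By Lemma 6(b), an outer stage cannot follow a regular one. Hence a maximal run of passed outer stages begins at stage $j$ or just after a failure. By (19), such a run has at most $1+1/\vartheta(\underline\sigma)$ members. Since at most $C$ stages fail, at most $C$ stages are not regular.

On every stage $k\ge j$, we have $|z|\le C(|z(t_k)|+\varepsilon)$. For inner stages, this is Lemma 6(a). For outer stages, it follows from $|z|\le C$, because $U_1(\xi(t_k))>1$ implies $|z(t_k)|\ge c$.

Along a run of regular stages the gain is fixed, and Lemma 6(b) gives geometric decay of $V$ down to $C\varepsilon^2$. Composing these estimates over the boundedly many runs and the boundedly many other stages proves (20).

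*Conclusion.* Take $j=k_0$ in (20), and use (8) and $z(0)=(\xi(0),0)$. If $k_0=0$, this gives (17). If $k_0>0$, then $|x(0)|>c$, and the bounds on $[0,t_{k_0}]$ are absorbed into $M$. Taking the upper limit in $t$ in (20), and then letting $j\to\infty$, gives (18). ∎

Lemma 3 and Theorem 1 together give a statement with no separate hypothesis on the plant.

**Corollary 1.** Suppose that a scenario satisfies (5) for some $L$ and has the clairvoyant property (G). Then the controller above is well defined and satisfies (17) and (18). For $\Delta=0$, its error tends to zero from every initial state whenever some trajectory tends to zero. The convergence is exponential if $0\in Z(t)$ for all $t$.

**Remark 1.** The condition $0\in Z(t)$ says that the effect needed for exact tracking is attainable by the faulty actuators. It may lie on the boundary of their attainable set, and that set may have empty interior at every instant. The allocator thus makes use of the whole attainable set without knowing it.

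**Remark 2.** For $\Delta>0$, the commands are continuous within each stage. By (18), the boundary layer adds at most $C\Delta$ to the error bound.

## 5 Controller design for exponentially unstable plants

If $A$ has an eigenvalue with positive real part, then $J(x_0)=\infty$ for some $x_0$. A competitive controller must still keep the state bounded from every initial state from which a clairvoyant controller can.

### 5.1 One non-decaying mode

Let $r=1$ and $A_0=a>0$. Let $\beta$ be the smallest nonzero value among the $|Eb_i|$. If all of them vanish, no scenario is recoverable.

**Theorem 2.** Let $r=1$ and $A_0=a>0$. Given $T,\mu,L$, apply (7) and (9) with $\Delta\in[0,1]$ and a constant gain $K=\kappa$ satisfying

$$
\kappa>\max\Big\{\frac{L+1}{\beta\mu},\ \frac{16(a+1)e^{2aT}}{\beta^2}\Big\}. \tag{21}
$$

There is $C$, depending only on $A,B,T,\kappa$, such that

$$
\limsup_{t\to\infty}|x(t)|\le C\big(\Delta+J(x(0))\big)
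$$

for every scenario in $\mathcal F(T,\mu,L)$ and every initial state.

**Proof.** Assume $J(x(0))<\infty$. Take a trajectory $x^*$ with $x^*(0)=x(0)$ and a finite $\varepsilon>\Delta+\limsup|x^*|$. Write $\xi^*=Ex^*$, $\bar q=\limsup|q|$ and $\bar\xi=\limsup|\xi|$.

Call an interval *saturated* if $\kappa\beta|\xi|>|q|+\Delta$ in its interior. There $\xi$ has a constant sign $\varsigma$, and (9) minimizes $\varsigma Ey$ over $Z(t)$. If $s$ is the left endpoint, it follows that

$$
\varsigma\,(\xi-\xi^*)(t)\le e^{a(t-s)}\,\varsigma\,(\xi-\xi^*)(s). \tag{22}
$$

Moreover, a saturated interval with $|\xi(s)|<\mu$ is shorter than $T$. Otherwise (6), with $\psi=-\varsigma$, would give $e^{-aT}|\xi(s+T)|\le|\xi(s)|-\mu<0$.

Choose $\theta_0$ and $\theta$ with

$$
\frac{L+1}{\kappa\beta}<\theta_0<\mu,\qquad \frac{\bar q+\Delta}{\kappa\beta}<\theta<\theta_0.
$$

Every interval on which $|\xi|>\theta_0$ is saturated. So is every sufficiently late interval on which $|\xi|>\theta$.

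If $|\xi|>\theta_0$ for all time, then (22) with $s=0$ gives $|\xi|\le|\xi^*|$. Otherwise, the bound on the length of saturated intervals shows that $|\xi|\le\theta_0$ at arbitrarily late times. Applied again, it shows that $|\xi|\le\theta$ at arbitrarily late times, and that late excursions above $\theta$ last less than $T$. On these excursions, (22) gives $|\xi|\le\varepsilon+e^{aT}(\theta+\varepsilon)$. Letting $\theta$ decrease to its lower limit, we obtain in both cases

$$
\bar\xi\le\frac{e^{aT}}{\kappa\beta}\,\bar q+C\varepsilon. \tag{23}
$$

Now apply Lemma 4 on a late half-line. It gives $|q|^2\le V\le2S+C\varepsilon^2$ and

$$
\dot S\le2(a+1)\kappa\xi^2-2V+C\ell\le-S+2(a+1)\kappa\xi^2+C\varepsilon^2.
$$

Together with (23), this yields

$$
\bar q^{\,2}\le4(a+1)\kappa\bar\xi^{\,2}+C\varepsilon^2\le\frac{8(a+1)e^{2aT}}{\kappa\beta^2}\,\bar q^{\,2}+C\varepsilon^2.
$$

By (21), the coefficient of $\bar q^{\,2}$ on the right is below $1/2$. Hence $\bar q\le C\varepsilon$, and then $\bar\xi\le C\varepsilon$. Use (8) and take the infimum over $x^*$ and $\varepsilon$. ∎

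### 5.2 All remaining state matrices

**Theorem 3.** Suppose that $r\ge2$ and that $A$ has an eigenvalue with positive real part. Then there are $B$ and $T,\mu,L$ such that no causal controller is competitive on $\mathcal F(T,\mu,L)$. More precisely, for every causal controller there are arbitrarily small initial states, and corresponding scenarios in this class, with $J(x(0))=0$ and $\liminf_{t\to\infty}|x(t)|>0$.

**Proof.** We construct a moving half-space to which the actuators are confined.

*The normal vector.* Put $\Phi(t)=e^{-A_0^Tt}$. Let $Y\ne\{0\}$ be the real invariant subspace of $A_0^T$ for the eigenvalues with positive real part. On $Y$, $\Phi(t)$ decays exponentially.

If $\dim Y\ge2$, choose a unit vector $\nu_0\in Y$. If $\dim Y=1$, then $A_0^T$ has an eigenvalue on the imaginary axis. In that case choose a unit vector $\nu_0$ for which $\Phi(t)\nu_0$ is periodic or constant. This orbit stays a positive distance from $Y$.

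Define

$$
\nu(t)=\Phi(t-k)\nu_k\ \text{ on }[k,k+1),\qquad \nu_k=\nu(k^-)+w_k\quad(k\ge1).
$$

Here $w_k\in Y$ is a unit vector, taken orthogonal to $\nu(k^-)$ when $\dim Y\ge2$. Its sign is left free.

For all such choices, $\nu$ never vanishes and is bounded by a common constant. The distance from $w_k$, and hence from $\nu_k$, to the line $\mathbb R\nu(k^-)$ is bounded below. Writing $\hat\nu=\nu/|\nu|$, we conclude that

$$
|\hat\nu(k)-\hat\nu(k^-)|\ge\chi\qquad(k\ge1), \tag{24}
$$

where $\chi\in(0,1]$ depends only on $A$ and $\nu_0$.

*The faults.* Choose unit vectors $g_1,\dots,g_m$ such that every unit vector of $\mathbb R^r$ is within $\chi/16$ of one of them. Put

$$
b_i=E^Tg_i,\qquad \phi_i(t,u_i)=u_i+\operatorname{sign}\big(g_i^T\nu(t)\big),\qquad d=0,
$$

with $\operatorname{sign}0=0$. Then (5) holds with $L=2m$. Also, $0\in Z(t)$, and $\nu^TEy\ge0$ for all $y\in Z(t)$.

*Recoverability.* We have

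$$
h_t(E^T\psi)=\sum_i\Big(|g_i^T\psi|+g_i^T\psi\,\operatorname{sign}(g_i^T\nu)\Big),
$$

and every term is nonnegative. Suppose that $|\hat\psi+\hat\nu|\ge\chi/4$. The unit bisector of $\hat\psi$ and $\hat\nu$ has inner product at least $\chi/8$ with each of them. Some $g_i$ therefore has inner product at least $\chi/16$ with each, so $h_t(E^T\psi)\ge\chi|\psi|/8$.

Now let $\psi(t)=\Phi(t-s)\psi$ with $\psi\neq0$. The window $[s,s+3]$ contains $[k-1,k+1]$ for an integer $k\ge1$. By (24), one of the two one-sided limits of $|\hat\psi(t)+\hat\nu(t)|$ at $k$ is at least $\chi/2$. Between jumps, both unit vectors move with speed at most $|A_0|$. So $|\hat\psi+\hat\nu|\ge\chi/4$ on a subinterval of length $\tau=\min\{1,\chi/(8|A_0|)\}$. Thus (6) holds with $T=3$ and $\mu=\chi\tau e^{-3|A_0|}/8$, for all choices of the $w_k$.

*The choice of signs.* Fix a causal controller, and let $x(0)=\rho E^T\nu_0$ with $0<\rho\le\mu$. The scenario on $[0,k)$ determines $\xi(k)$. Inductively, choose the sign of $w_k$ so that $w_k^T\xi(k)\ge0$.

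Then $\nu^T\xi$ does not decrease at the jumps, and between them its derivative is $\nu^TEy\ge0$. Hence $\nu^T\xi\ge\rho$ for all time. Since $\nu$ is bounded, $\liminf|x|>0$.

A clairvoyant controller can steer $\xi$ to zero by time $3$ and then apply $y=0$. So $J(x(0))=0$. ∎

Theorems 1–3, with $\Delta=0$, give the following classification.

**Corollary 2.** For a matrix $A$, the following are equivalent.

1. For every $B$ and all $T,\mu,L$, some causal controller, possibly with perfect fault diagnosis, is competitive on $\mathcal F(T,\mu,L)$.
2. For every $B$ and all $T,\mu,L$, some causal controller that measures only the state is competitive on $\mathcal F(T,\mu,L)$.
3. Either $A$ has no eigenvalue with positive real part, or it has exactly one eigenvalue with nonnegative real part, counted with algebraic multiplicity.

## 6 Examples and lower bounds

### 6.1 The ADMIRE model

The state matrix of the aircraft model in [20] is block triangular after a reordering of the states. Its longitudinal block has eigenvalues close to $1.08$ and $-2.13$. Its lateral block has characteristic polynomial approximately $s^3+1.33s^2+3.42s+2.07$, which is Hurwitz.

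Hence $r=1$, and Theorem 2 applies to this model when actuator lags are neglected. Condition (6) only asks for enough net authority over the unstable mode, in both directions, on each time window. Individual surfaces may jam or fail completely.

In that model the tracked outputs are the angular rates, and they drive the other two states through a Hurwitz subsystem. Generate references for those two states by passing the rate references through this subsystem. The ultimate state error of any trajectory is then at most a constant times its ultimate rate error. So Theorem 2 also holds with the rate error on both sides.

### 6.2 The factor must depend on the actuator geometry

The constant in Lemma 2 depends on the directions $b_i$. Some dependence of this kind is unavoidable, even with perfect diagnosis.

**Proposition 1.** Let $A=0\in\mathbb R^{2\times2}$, let $m\ge4$ be even, and put $\theta=\pi/m$ and $b_i=(\cos i\theta,\sin i\theta)^T$. Every causal controller that is competitive on $\mathcal F(2,\frac12,2)$ has factor at least $\cot(\pi/(2m))$.

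**Proof.** Fix an integer $N\ge1$, put $\delta=1/(2N)$, and let $x(0)=0$. Working actuators have $\phi_i=u_i$, and the others have $\phi_i=0$.

On each interval $[2j,2j+1)$, two perpendicular actuators work and $d=0$. Divide $[2j+1,2j+2)$ into $N$ equal steps. In step $l$, only the actuator perpendicular to a unit vector $\nu_l\in\{\pm b_i\}$ works, and $d=\frac12\sin\theta\,\nu_l$. In the two phases, $h_t(\psi)\ge|\psi|$ and $h_t(\psi)\ge-|\psi|/2$, respectively. So the scenario lies in the stated class.

At time $2j+1$, choose $\nu_0\in\{\pm b_i\}$ with $s_0=\nu_0^Tx\ge0$. Obtain $\nu_l$ by rotating $\nu_{l-1}$ through $\theta$ or $-\theta$, whichever gives the larger inner product with the current state. The value $s_l$ of $\nu_l^Tx$ at the end of step $l$ then satisfies $s_l\ge s_{l-1}\cos\theta+\delta\sin\theta$. Therefore

$$
|x(2j+2)|\ge s_N\ge(1-\cos^N\theta)\,\delta\cot(\theta/2).
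$$

A clairvoyant controller chooses points $x_l^*\perp\nu_l$ of norm $\delta$, with $\nu_{l+1}^Tx_l^*=-\delta\sin\theta$ for $l<N$. In step $l$, it moves at constant velocity from $x^*_{l-1}$ to $x^*_l$. The disturbance supplies exactly the normal component of this velocity, and the tangential component is at most $2N\delta=1$. The phases with two working actuators connect successive sequences of points.

Thus $J(0)\le\delta$. Letting $N\to\infty$ completes the proof. ∎

### 6.3 Recoverability must be uniform in time

**Proposition 2.** Consider $\dot x_1=x_2$, $\dot x_2=\lambda(t)u+d(t)$, with $\lambda(t)\in\{0,1\}$ and $|d|\le1$. For every causal controller, there is a scenario in which $J(x_0)=0$ for all $x_0$, while the controlled trajectory from the origin is unbounded.

**Proof.** For $j=1,2,\dots$, let the actuator work for three time units and then be out for $j^2$ time units. Let $d=\pm1/j$ during the first time unit of outage $j$, and $d=0$ otherwise.

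Starting from rest at the origin, a clairvoyant controller applies $\pm1/j,\ \mp1/j,\ \mp1/j$ for one time unit each. It reaches $\pm(1/(2j),-1/j)$, and the disturbance returns it to the origin. This trajectory tends to zero.

The unused authority, $1-1/j$ on the $j$th working interval, has infinite integral against every nonzero function $|\psi_1+\psi_2t|$. The convex set of initial deviations that it can cancel in finite time is therefore the whole plane. So $J\equiv0$.

For a causal controller, the state at the start of outage $j$ does not depend on the sign of that outage's disturbance. The two signs give final positions that differ by $2j-1/j$. Choosing the worse sign each time makes the trajectory unbounded. ∎

## 7 Summary

For linear plants with no exponentially unstable mode, not knowing a recoverable fault and disturbance history costs at most a constant factor in ultimate tracking error. One allocator, built from a reference model, a relay law and a scheduled gain, achieves this on all recoverability classes. With known recoverability bounds, the guarantee extends to plants with one non-decaying mode. For every other state matrix it fails for some actuator directions, even with perfect diagnosis.

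The results assume exact state measurement and known actuator directions and signs. Rate limits and actuator dynamics are not treated, and the constants in the upper bounds have not been optimized.
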